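# Distance between optimal and myopic strategies for bandit processes with geometric responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the two-armed bandit process with geometric survival times and one known arm, we ask how many observations separate the optimal break-even value from the myopic one. Under Eick's discount condition the distance is at most two successes and at most one death, for every information bank and every nontrivial prior with finite mean survival. Both constants are sharp. Under the same condition, the distance converges as deaths accumulate, to a limit that depends on the prior only through two support points. For arbitrary geometric discounting we obtain prior-free bounds that are sharp up to a logarithmic factor.

*MSC:* 62L05; 62L15

*Keywords:* Bandit processes; Break-even value; Delayed responses; Information bank; Myopic strategy

## 1. Introduction

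Eick (1988) introduced a bandit model for clinical trials in which a patient must be treated while earlier survival times are still censored. Treatment $y$ is known, and treatment $x$ gives geometric survival times with an unknown parameter. The $r$ patients still alive on $x$ form an information bank, which supplies data whichever treatment is used next. For bandits with immediate responses, see Berry and Fristedt (1985).

Under a condition on the discounting, $x$ is optimal once the number of observed successes (periods survived) reaches a break-even value $s^*(r,f)$, where $f$ is the number of observed deaths. Wang (2000) places this value between $0$ and the myopic value $m(f)$. Wang (2002) shows that it tends to $m(f)$ as $r\to\infty$ and to infinity as $f\to\infty$. We ask for the rate of exchange between these two limits: *how many successes, or how many deaths, can the whole information bank be worth?* More generally, how much evidence against $x$ can an optimal strategy overrule?

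The answer is bounded in terms of the discounting alone. For a geometric discount factor $\alpha\le 1/2$, the sharp bounds are $\alpha/(1-\alpha)^2$ successes and $\alpha/(1-\alpha)$ deaths. Thus one death outweighs any change in the bank. For $\alpha>1/2$ this last statement fails, but the bounds persist up to a factor of order $\log(2/(1-\alpha))$.

The closest earlier idea known to us is that of Araya-López et al. (2012, Lemma 4.1). For Dirichlet priors and immediate observations, they bound an $H$-step Bayesian value by adding $H$ favourable artificial observations. Such a bound does not determine the allocation here, because with a nonempty bank both treatments have an option value. We compare the two allocations directly by simulating missing patients, in the spirit of Le Cam's (1964) approximate comparison of experiments. Coupling is also used by Caro and Yoo (2010), to study indexability when delayed responses do not cross.

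Section 2 sets out the model. Section 3 proves the bounds. Section 4 finds the limit as $f\to\infty$, proves sharpness, and shows that Theorem 3 of Wang (2002) needs a support condition.

## 2. The model and background

One patient arrives at each time $t=0,1,\ldots$. Survival under $y$ has known mean $k>1$. Given $\theta$, patients on $x$ independently survive each period with probability $\theta$, so that $P(X=j)=\theta^{j-1}(1-\theta)$ for $j\ge1$. The outcomes of a period are seen before the next allocation. Put

$$\theta_0=1-1/k,\qquad \kappa=k-1,\qquad g(\theta)=(1-\theta)^{-1}-k.$$

The prior $\mu$ is a distribution on $(0,1)$ with $E(X|\mu)<\infty$. We assume it is *nontrivial*, meaning that it charges both $(0,\theta_0)$ and $(\theta_0,1)$. Otherwise one treatment is always optimal. For real $s,f\ge0$, the posterior $(s,f)\mu$ is proportional to $\theta^s(1-\theta)^f\,d\mu$.

The discount sequence $D=(\alpha_0,\alpha_1,\ldots)$, indexed here from $0$, is nonnegative and summable, with $\alpha_0=1$. The worth of a strategy is the expected sum of the survival times, the patient at time $t$ having weight $\alpha_t$. Define

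$$c=\sum_{t\ge1}t\alpha_t,\qquad d=\sum_{t\ge1}\alpha_t.$$

Throughout, $d>0$ and at least one of the following conditions holds. The first is Eick's.

**Condition A.** $\alpha_t\ge\sum_{j>t}\alpha_j$ for all $t\ge0$.

**Condition M.** $\alpha_{j+t}\le\alpha_j\alpha_t$ for all $j,t\ge0$.

Condition M holds for every geometric sequence $(1,\alpha,\alpha^2,\ldots)$ with $\alpha<1$, and for $D_n=(1,\alpha,\ldots,\alpha^{n-1},0,\ldots)$. These also satisfy Condition A when $\alpha\le1/2$. Under Condition A each tail sum is at most half the preceding one, so $d\le1$ and $c\le2$. Under either condition, $\alpha_t$ decays exponentially and $\sum_{j>t}\alpha_j\le\max(1,d)\alpha_t$.

Fix the initial bank size $r$. Let $\Pi_x$ and $\Pi_y$ be the sets of possibly randomized strategies that begin with $x$ and with $y$. Let $u_t$ indicate that $x$ is used at time $t$. Let $S_t$ and $F_t$ count the successes and deaths observed on $x$ between times $0$ and $t$. With

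$$N_\pi(\theta)=\sum_{t\ge0}\alpha_tP_\theta(u_t=1),$$

the worth of $\pi$ is $k(1+d)+\int gN_\pi\,d(s,f)\mu$. The advantage of $x$ over $y$ is therefore

$$\Delta((s,f)\mu,r,D)=\sup_{\Pi_x}\int gN_\pi\,d(s,f)\mu-\sup_{\Pi_y}\int gN_\pi\,d(s,f)\mu. \tag{1}$$

Treatment $x$ is optimal when $\Delta\ge0$, and uniquely optimal when $\Delta>0$. A *break-even value* $s^*(r,f)$ is any root $s\ge0$ of $\Delta=0$. We do not assume that it is unique.

The choice at time $t$ depends on at most $n=t(r+t)$ Bernoulli outcomes, so the first two derivatives of $P_\theta(u_t=1)$ are bounded by $n$ and $2n^2$. Hence $N_\pi$, $N_\pi'$ and $N_\pi''$ are bounded uniformly in $\pi$. Moreover, $\pi\mapsto N_\pi\in C^1[0,1]$ is continuous on the compact product space of nonrandomized strategies. Randomized strategies are mixtures of these, so all suprema over strategies below are attained without randomization.

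The sign of $E(X|(s,f)\mu)-k$ is that of

$$G(s,f)=\int\Big(\frac{\theta}{\theta_0}\Big)^s\Big(\frac{1-\theta}{1-\theta_0}\Big)^f g\,d\mu,$$

which is strictly increasing in $s$ and strictly decreasing in $f$. The myopic value is $m(f)=\min\{s\ge0:G(s,f)\ge0\}$, corresponding to Wang's $s_1^*$.

We use the following known facts (see Eick, 1988; Wang, 2000, 2002):

$$\Delta((s,f)\mu,r,D)\ge E(X|(s,f)\mu)-k,\quad\text{with equality in the limit } r\to\infty. \tag{2}$$

The inequality holds because one may give $x$ to the first patient and ignore the outcome. For the limit, use $x$ at all times $t\ge1$ if more than $r\theta_0$ banked patients survive the first period, and use $y$ otherwise. Asymptotically this does as well from time $1$ on as knowing $\theta$.

## 3. Prior-free bounds for break-even values of $s$

We treat successes and deaths together by using either of two scales.

- The *success scale* has $v(\theta)=\log(\theta/\theta_0)$, $w_t=t$ and $\gamma=c$.
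- The *death scale* has $v(\theta)=\log[(1-\theta_0)/(1-\theta)]$, $w_t=1$ and $\gamma=d$.

In both scales $v$ is increasing and has the sign of $g$, and $\gamma=\sum_{t\ge1}\alpha_tw_t$. Write $v=v(\theta)$ and $v'=v(\theta')$.

**Lemma 1.** *In either scale, survival times with parameters $\theta$ and $\theta'$ can be coupled so that, for every $t\ge1$, their records over the first $t$ periods agree with probability at least $e^{-w_t|v-v'|}$.*

**Proof.** Suppose $\theta<\theta'$. In the success scale, use a common uniform variable in each period. The outcomes of a period then agree with probability $1-(\theta'-\theta)\ge\theta/\theta'$.

In the death scale, note that $P_{\theta'}(X=j)\ge\frac{1-\theta'}{1-\theta}P_\theta(X=j)$ for all $j$. A maximal coupling therefore makes the two survival times equal with probability at least $(1-\theta')/(1-\theta)$. □

Given a nonrandomized $\pi\in\Pi_x$ and a reference parameter $\theta'$, an *imitation* $\pi'$ runs $\pi$ on a working history. When $\pi$ requests $y$, the imitation gives $y$. When $\pi$ requests $x$, the imitation does one of two things, according to a rule based on the working history.

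- It *keeps* the request: it gives $x$ and records the real outcomes.
- It *skips* the request: it gives $y$ and enters in the working history an artificial patient on $x$, simulated independently with parameter $\theta'$.

The request at time $0$ is always skipped, so $\pi'\in\Pi_y$. Put

$$\phi=N_\pi-N_{\pi'},\qquad T(\theta)=\sum_{t\ge0}\alpha_tP_\theta(\text{skip at time }t).$$

Note that $1\le T\le1+d$.

**Lemma 2.** *If only the first request is skipped, or if Condition M holds, then*

$$|\phi(\theta)-T(\theta)|\le T(\theta)\sum_{t\ge1}\alpha_t\big(1-e^{-w_t|v-v'|}\big)\le\gamma|v-v'|\,T(\theta).$$

**Proof.** Attach to the arrivals independent pairs $(X_j,X_j')$ coupled as in Lemma 1. Run $\pi$ with the times $X_j$. Run the imitation with the same bank, using $X_j$ for kept requests and $X_j'$ for skipped ones.

The two histories agree through time $t$ unless, for some skipped $j<t$, the records of $X_j$ and $X_j'$ differ within $t-j$ periods. Whether $j$ is skipped is independent of $(X_j,X_j')$. Writing $e_t=1-e^{-w_t|v-v'|}$, the probabilities of a request for $x$ at time $t$ therefore differ by at most

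$$\sum_{j<t}P_\theta(\text{skip at time }j)\,e_{t-j}.$$

The expected discounted numbers of such requests are $N_\pi$ and $N_{\pi'}+T$. Multiply by $\alpha_t$ and sum, using $\alpha_t\le\alpha_j\alpha_{t-j}$, which is trivial for $j=0$. This gives the first inequality. The second follows from $1-e^{-z}\le z$. □

Set $\Lambda=1$ if Condition A holds, or if Condition M holds and $r=0$. In the remaining case set

$$\Lambda=2+4\log(2+2d).$$

**Theorem 1.** *Assume Condition A or M. If $x$ is optimal at $((s,f)\mu,r,D)$, then*

$$E(X|(s+\Lambda c,f)\mu)>k,\qquad\text{and}\qquad E(X|(s,f-\Lambda d)\mu)>k\ \text{ if } f\ge\Lambda d.$$

*Consequently every break-even value satisfies*

$$m(f)-\Lambda c<s^*(r,f)\le m(f),\qquad\text{and}\qquad s^*(r,f)\ge m(f-\Lambda d)\ \text{ if } f\ge\Lambda d.$$

**Proof.** Let $\pi\in\Pi_x$ be optimal and nonrandomized, and fix a scale. We shall find an imitation and a constant $\lambda>0$ such that

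$$\phi<\lambda e^{\Lambda\gamma v}\ \text{ for } v>0,\qquad \phi\ge\lambda e^{\Lambda\gamma v}\ \text{ for } v<0. \tag{3}$$

Since $g$ has the sign of $v$ and $\mu$ charges $\{v>0\}$, optimality then gives

$$0\le\int g\phi\,d(s,f)\mu<\lambda\int g\,e^{\Lambda\gamma v}\,d(s,f)\mu.$$

In the two scales, this yields the two inequalities for the posterior mean. The bounds on $s^*$ follow from these and (2).

*Case 1: Condition A.* Take $\theta'=\theta_0$ and skip only the first request, so that $T\equiv1$. For $v>0$, Lemma 2 gives $\phi\le1+\gamma v<e^{\gamma v}$. For $v<0$ it gives

$$\phi\ge(1-d)+\sum_{t\ge1}\alpha_te^{w_tv}\ge e^{\gamma v},$$

by Jensen's inequality, because $d\le1$. Thus (3) holds with $\lambda=1$.

*Case 2: Condition M and $r=0$.* Skip every request. The imitation always gives $y$, so $\phi=N_\pi$. The working history is entirely artificial, so $T\equiv N_\pi(\theta')$. Hence for all $\theta$ and $\theta'$,

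$$N_\pi(\theta)\le N_\pi(\theta')(1+\gamma|v-v'|).$$

Apply this to the pair $(\theta,\theta_0)$ when $\theta>\theta_0$, and to $(\theta_0,\theta)$ when $\theta<\theta_0$. This gives (3) with $\lambda=N_\pi(\theta_0)$.

*Case 3: Condition M in general.* Take $\theta'=\theta_0$, and put

$$\delta=\frac1{4\gamma},\qquad K=4\gamma\log(2+2d),$$

so that $\Lambda\gamma=K+2\gamma$. Regard all functions of $\theta$ as functions of $v$ on its range. The likelihood ratio of the imitation's real observations is

$$L_t(v)=\Big(\frac\theta{\theta_0}\Big)^{S_t}\Big(\frac{1-\theta}{1-\theta_0}\Big)^{F_t}.$$

It is log-concave in $v$ in both scales.

Skip a request at time $t$ exactly when $L_t(v)e^{-Kv}$ is nonincreasing on $\{v\ge-\delta\}$. Since $L_0\equiv1$, the first request is skipped. If a request is kept, log-concavity shows that $L_t(v)e^{-Kv}$ is nondecreasing on $\{v\le-\delta\}$. Now

$$T(v)=\sum_t\alpha_tE_{\theta_0}[L_t(v);\text{ skip at }t],\qquad N_{\pi'}(v)=\sum_t\alpha_tE_{\theta_0}[L_t(v);\text{ keep at }t].$$

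Hence $T(v)e^{-Kv}$ is nonincreasing on $\{v\ge-\delta\}$, and $N_{\pi'}(v)e^{-Kv}$ is nondecreasing on $\{v\le-\delta\}$.

Let $\lambda=T(0)\le1+d$. For $v>0$, Lemma 2 gives

$$\phi\le(1+\gamma v)T(v)<\lambda e^{(K+\gamma)v}.$$

For $-\delta\le v<0$ we have $\gamma|v|\le1/4$, and so

$$\phi\ge(1-\gamma|v|)T(v)\ge\lambda e^{(K+2\gamma)v}.$$

For $v<-\delta$ we have $\lambda e^{\Lambda\gamma v}\le(1+d)e^{-K\delta}=1/2$, so it suffices to show that $\phi\ge1/2$. If $v\ge-2\delta$, Lemma 2 gives $\phi\ge T/2\ge1/2$. If $v<-2\delta$, then

$$N_{\pi'}(v)\le N_{\pi'}(-\delta)e^{-K\delta}\le\frac d{2+2d}<\frac12,$$

while $N_\pi\ge1$. This proves (3). □

Under Condition A, therefore, the myopic choice is optimal at all but at most two integer values of $s$ for each $r$ and $f$. The boundaries for different banks also interlace.

**Corollary 1.** *Assume Condition A, and let $x$ be optimal at $((s,f)\mu,r,D)$. Then for every $r'$, $x$ is uniquely optimal at $((s+2,f)\mu,r',D)$ and, if $f\ge1$, at $((s,f-1)\mu,r',D)$. Moreover, for $f\ge1$ and all $r,r'$, break-even values satisfy*

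$$s^*(r',f-1)\le m(f-1)\le s^*(r,f).$$

**Proof.** Combine Theorem 1 with $c\le2$, $d\le1$, the monotonicity of $G$, and (2). □

In some cases the bounds solve the problem exactly.

**Corollary 2.** *Let $k$ be an integer, and let $\mu$ be a beta distribution with integer parameters $p\ge1$ and $q\ge2$. Let $D$ be geometric or truncated geometric with $\alpha\le(3-\sqrt5)/2$. From any state with integer $s$ and $f$, it is optimal to give $x$ exactly when its current expected survival time is at least $k$.*

**Proof.** The sign of $E(X|(s,f)\mu)-k$ is that of the integer $Z=p+s-\kappa(q+f-1)$. If $Z\ge0$, then $x$ is optimal by (2). Every normalized tail of $D$ has $c\le\alpha/(1-\alpha)^2\le1$. So if $Z\le-1$, then $Z+c\le0$, and $y$ is optimal by Theorem 1. At the last stage of a truncated sequence the claim is immediate. □

## 4. Limiting structure of break-even values as deaths accumulate

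Let $a$ be the $\mu$-essential supremum of $\theta$ on $(0,\theta_0)$, and let $b$ be its essential infimum on $(\theta_0,1)$. Then $0<a\le\theta_0\le b<1$. Write $H[a,b]=(H(b)-H(a))/(b-a)$, read as $H'(a)$ when $a=b$. Define

$$\beta=-\frac{(\log(1-\theta))[a,b]}{(\log\theta)[a,b]},\qquad \Gamma_r(z)=\sup_{\Pi_x}(\theta^{-z}N_\pi)[a,b]-\sup_{\Pi_y}(\theta^{-z}N_\pi)[a,b]\quad(z\ge0).$$

The function $\Gamma_r$ is continuous and depends on the prior only through $a$ and $b$. If $a=b$, then $\beta=\kappa$. Finally, put

$$d\sigma_f=\theta^{m(f)}(1-\theta)^fg\,d\mu,\qquad J_f=\int\theta\,d\sigma_f.$$

The next lemma is a signed version of the familiar concentration of a posterior on its best-fitting support points (cf. Berk, 1966).

**Lemma 3.** *As $f\to\infty$, $m(f)/f\to\beta$. For every $B>0$,*

$$J_f^{-1}\int H\,d\sigma_f\to H[a,b],$$

*uniformly over $C^2$ functions $H$ on $(0,1)$ with $|H|,|H'|,|H''|\le B[\theta(1-\theta)]^{-B}$.*

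**Proof.** Let $\ell_\lambda(\theta)=\lambda\log\theta+\log(1-\theta)$, which is strictly concave for $\lambda>0$. We use Laplace's principle: if $\nu$ is a finite measure on $(0,1)$, $B\ge0$ and $s/f\to\lambda>0$, then

$$f^{-1}\log\int\theta^{s-B}(1-\theta)^{f-B}\,d\nu\to\operatorname{ess\,sup}_\nu\ell_\lambda.$$

If $\lambda>\beta$, then $\ell_\lambda[a,b]>0$. The $\mu$-essential supremum of $\ell_\lambda$ on $(\theta_0,1)$ then exceeds that on $(0,\theta_0)$. The reverse holds for $0<\lambda<\beta$. Thus for $\lambda\ne\beta$, $G(\lambda f,f)$ eventually has the sign of $\lambda-\beta$. This proves the first claim.

In particular, for large $f$ we have $m(f)>0$, so $\sigma_f$ has total mass zero. Its negative part lies in $(0,a]$ and its positive part in $[b,1)$. With $\theta_1=(a+b)/2$, it follows that

$$J_f=\int|\theta-\theta_1|\,d|\sigma_f|>0.$$

This integral has exponential rate $\ell_\beta(a)=\ell_\beta(b)$. By strict concavity, for each $\varepsilon>0$,

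$$\int_{(0,1)\setminus[a-\varepsilon,b+\varepsilon]}[\theta(1-\theta)]^{-B}\,d|\sigma_f|=o(J_f). \tag{4}$$

Let $\bar H$ be the affine function interpolating $H$ at $a$ and $b$, or the tangent if $a=b$. Then $\int\bar H\,d\sigma_f=H[a,b]J_f$. On $[a-\varepsilon,a]\cup[b,b+\varepsilon]$,

$$|H-\bar H|\le C|\theta-a||\theta-b|\le2C\varepsilon|\theta-\theta_1|,$$

where $C$ is independent of $H$ and of small $\varepsilon$. With (4), this gives $|\int(H-\bar H)\,d\sigma_f|\le(2C\varepsilon+o(1))J_f$, uniformly in $H$. Let $\varepsilon\to0$. □

Write $C_f(z)=\int\theta^{m(f)-z}(1-\theta)^f\,d\mu$. By (1) and Lemma 3, uniformly for bounded $z\ge0$,

$$\frac{C_f(z)}{J_f}\,\Delta((m(f)-z,f)\mu,r,D)\to\Gamma_r(z). \tag{5}$$

**Theorem 2.** *Assume Condition A or M, and fix $r$. Break-even values exist for all large $f$, and $s^*(r,f)/f\to\beta$. Every limit point of $m(f)-s^*(r,f)$ is a zero of $\Gamma_r$ and lies in $[0,\min(c,\beta d)]$.*

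*Under Condition A, $a^z\Gamma_r(z)$ is strictly decreasing and has a unique zero $z_r\ge0$. Hence*

$$\lim_{f\to\infty}\,[m(f)-s^*(r,f)]=z_r.$$

**Proof.** The function $\Delta$ is continuous in $s$ and nonnegative at $m(f)$. For large $f$ it is negative at $m(f)-\Lambda c$, by Theorem 1. So roots exist, and they all lie within $\Lambda c$ of $m(f)$. Lemma 3 gives the slope, and (5) shows that limit points of the gap are zeros of $\Gamma_r$.

For any nonrandomized $\pi\in\Pi_x$, use the imitation with $\theta'=a$ that skips only the first request. By Lemma 2, $\phi(a)=1$ and $\phi(\theta)\le e^{\gamma(v(\theta)-v(a))}$ for $\theta\ge a$. Therefore

$$\Gamma_r(z)\le\big(\theta^{-z}e^{\gamma(v(\theta)-v(a))}\big)[a,b].$$

The right side has the sign of $c-z$ in the success scale and of $\beta d-z$ in the death scale. This bounds the zeros.

Now assume Condition A. We have

$$a^z(\theta^{-z}N_\pi)[a,b]=N_\pi[a,b]-\omega N_\pi(b),$$

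where $\omega=(1-(a/b)^z)/(b-a)$, or $\omega=z/a$ if $a=b$. In either case $\omega$ increases strictly from $0$ with $z$. Let $U_x(\omega)$ and $U_y(\omega)$ be the suprema of this expression over $\Pi_x$ and $\Pi_y$.

Take $0<\omega<\omega'$. Since $N_\pi(b)\ge1$ on $\Pi_x$,

$$U_x(\omega')\le U_x(\omega)-(\omega'-\omega).$$

Let $\pi$ attain $U_y(\omega)$. Then $N_\pi(b)\le d\le1$. If $N_\pi(b)=1$, then $\pi$ surely uses $x$ at every $t\ge1$ with $\alpha_t>0$. This forces $N_\pi\equiv1$ and $U_y(\omega)=-\omega<0$, which is impossible because never using $x$ gives $0$. Thus $N_\pi(b)<1$, and

$$U_y(\omega')>U_y(\omega)-(\omega'-\omega).$$

So $a^z\Gamma_r(z)=U_x-U_y$ is strictly decreasing for $z>0$, and by continuity for $z\ge0$. □

When $a=b=\theta_0$, differentiating the likelihood gives

$$\theta_0^{z+1}(\theta^{-z}N_\pi)[a,b]=R_\pi(z):=E_{\theta_0}\sum_{t\ge0}\alpha_tu_t(S_t-\kappa F_t-z). \tag{6}$$

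All such priors therefore share one limiting problem, and the bank still matters in it. For example, take $k=2$ and $D=D_2$ with $\alpha\le1$. Then $\Gamma_r(z)$ has the sign of

$$-z+\frac\alpha2E(1-|\xi_r-z|)^+,$$

where $\xi_r$ is a simple symmetric random walk after $r$ steps. Hence $z_r=0$ for odd $r$. For even $r$, $z_r=\alpha p_r/(2+\alpha p_r)$ with $p_r=2^{-r}\binom r{r/2}$.

We next show that neither $c$ nor $d$ can be reduced, even for a fixed prior.

**Theorem 3.** *Let $\mu$ charge every subinterval of $(0,1)$. Suppose either that Condition A or M holds and $r\ge c$, or that $D$ is infinite geometric and $r=0$.*

(i) *If $0<z<c$ and $k$ is large enough, then $x$ is uniquely optimal at $((m(f)-z,f)\mu,r,D)$ for all large $f$.*

(ii) *If $0<\eta<d$ and $k$ is close enough to $1$, then $x$ is uniquely optimal at $((m(f-\eta),f)\mu,r,D)$ for all large $f$.*

**Proof.** Here $a=b=\theta_0$. Apply Lemma 3 to $H=\theta^{-z}(1-\theta)^{-\eta}$. For $z\ne\kappa\eta$, it shows that $G(m(f)-z,f-\eta)$ eventually has the sign of $\kappa\eta-z$. Thus $m(f)-m(f-\eta)\to\kappa\eta$. By (5), it suffices to prove $\Gamma_r(z)>0$ in (i) and $\Gamma_r(\kappa\eta)>0$ in (ii). We use (6), and first suppose $r\ge c$.

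(i) Put $n_t=rt+t(t-1)/2$. For $\pi\in\Pi_y$ and $t\ge1$ we have $S_t\le n_t$ and $n_t>z$. Hence

$$R_\pi(z)\le\sum_{t\ge1}\alpha_t(n_t-z).$$

The strategy that uses $x$ until the first observed death has

$$R_\pi(z)=\sum_{t\ge0}\alpha_t\theta_0^{\,n_t+t}(n_t+t-z)\to\sum_{t\ge1}\alpha_t(n_t-z)+c-z$$

as $k\to\infty$. This exceeds the preceding bound.

(ii) Let $\kappa\to0$, so that $\theta_0\sim\kappa$. Consider the strategy that begins with $x$, and then uses $x$ forever if $S_1\ge1$ and $y$ forever otherwise. Since $S_t-\kappa F_t$ is a martingale under $\theta_0$,

$$\frac{R_\pi(\kappa\eta)}\kappa=-\eta+\frac d\kappa E[S_1-\kappa F_1-\kappa\eta;\,S_1\ge1]\to(r+1)d-\eta.$$

Now let $\pi\in\Pi_y$. Each patient on $x$ contributes $\kappa$ further successes on average, so $ES_t\le\kappa(r+\sum_{j<t}Eu_j)$. All banked patients die in the first period with probability at least $1-r\theta_0$, so $E(u_tF_t)\ge r(Eu_t-r\theta_0)$ for $t\ge1$. Consequently

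$$\frac{R_\pi(\kappa\eta)}\kappa\le rd+\sum_{t\ge1}Eu_t\Big(\sum_{j>t}\alpha_j-r\alpha_t\Big)+dr^2\theta_0\le rd+dr^2\theta_0,$$

because the integer $r\ge c$ satisfies $r\ge\max(1,d)$. Since $d>\eta$, the claim follows.

Finally, let $r=0$ and let $D$ be infinite geometric. An initial $y$ only postpones the problem, so $\sup_{\Pi_y}R_\pi=\alpha\sup_{\Pi_x\cup\Pi_y}R_\pi$. It is therefore enough to find a strategy with $R_\pi>0$. For the two strategies above, the displayed limits are $(c-z)/(1-\alpha)$ and $d-\eta$, and both are positive. □

Taking $\alpha=1/2$ shows that "two successes" and "one death" are sharp. For $\alpha>1/2$, Theorem 1 is sharp when $r=0$, and its bounds over all $r$ are sharp up to the factor $\Lambda$. Theorem 2 removes this factor in the limit $f\to\infty$. We do not know whether it can be removed for all $r$ and $f$.

**Corollary 3.** *For infinite geometric discounting, the conclusion of Corollary 1 holds for all $\mu$ and $k$ if and only if $\alpha\le1/2$. The conclusion of Corollary 2 holds for all integer $k$ if and only if $\alpha\le(3-\sqrt5)/2$.*

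**Proof.** If $\alpha>1/2$, take $1<\eta<d$ in Theorem 3(ii), and put $s=m(f-\eta)$. Then $x$ is uniquely optimal at $((s,f)\mu,0,D)$, while $G(s,f-1)<0$. By (2), $y$ is uniquely optimal at $((s,f-1)\mu,r',D)$ for large $r'$.

If $\alpha>(3-\sqrt5)/2$, then $c>1$. Take $z=1$ in Theorem 3(i), and note that $m(f)$ is an integer in the setting of Corollary 2. □

Theorem 3 of Wang (2002) asserts that $\Delta((s^*(0,f),f)\mu,r,D_n)\to0$ as $f\to\infty$. Corollary 2 of that paper deduces, under continuity and uniqueness assumptions, that the limiting break-even posterior does not depend on $r$. We can now identify this posterior and determine when the two conclusions hold.

**Corollary 4.** *Let $D=D_n$ with $n\ge2$ and $0<\alpha\le1/2$. Write $\mu_{r,f}=(s^*(r,f),f)\mu$, and let $f\to\infty$.*

(i) *If $\theta_0$ is in the support of $\mu$, then for every $r$, $\mu_{r,f}$ converges weakly to the point mass at $\theta_0$, and $\Delta(\mu_{0,f},r,D)\to0$.*

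(ii) *Otherwise, $\mu_{r,f}$ converges weakly to the distribution on $\{a,b\}$ with weights proportional to $a^{-z_r}/|g(a)|$ and $b^{-z_r}/g(b)$. For all large $r$, we have $z_r<z_0$, and $\Delta(\mu_{0,f},r,D)$ has a strictly negative limit.*

**Proof.** Let $M_f$ be the common mass of the negative and positive parts of $\sigma_f$. Since $J_f\le2M_f$, (4) shows that these parts, divided by $M_f$, converge to point masses at $a$ and $b$. Their tails remain negligible after multiplication by $\theta^{-z}$, for bounded $z\ge0$.

(i) Under $\mu_{r,f}$ we therefore have $E|g|=O(M_f/C_f(0))$. If $a$ or $b$ equals $\theta_0$, then

$$\frac{C_f(0)}{M_f}\ge \frac1{M_f}\int|g|^{-1}\,d|\sigma_f|\to\infty.$$

If neither does, then $\theta_0$ is an atom of $\mu$. The same ratio then diverges because $\ell_\beta(\theta_0)>\ell_\beta(a)$. Hence $E|g|\to0$. This proves both claims, since $|\Delta|\le(1+d)E|g|$.

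(ii) Now $1/|g|$ is bounded on the support of $\mu$, and $(m(f)-z,f)\mu$ is proportional to $\theta^{-z}|g|^{-1}\,d|\sigma_f|$. With Theorem 2, this gives the weak limit. It also shows that $J_f/C_f(z)$ has a positive limit as $f\to\infty$ and $z\to z_0$. By (5), $\Delta(\mu_{0,f},r,D)$ tends to a positive multiple of $\Gamma_r(z_0)$.

With an empty bank, a strategy in $\Pi_y$ can be started one period earlier, so $U_y(0)\le\alpha\max(U_x(0),U_y(0))$. The strategy that gives $x$ at time $0$, again at time $1$ if the first patient is alive, and never afterwards has $N_\pi=1+\alpha\theta$. Thus $U_x(0)\ge\alpha>0$. It follows that $\Gamma_0(0)>0$, and so $z_0>0$.

Applying (2) to a prior on $\{a,b\}$ gives

$$\lim_{r\to\infty}\Gamma_r(z_0)=(\theta^{-z_0})[a,b]<0.$$

Hence $\Gamma_r(z_0)<0$ and $z_r<z_0$ for all large $r$. □

Case (ii) occurs, for example, when $\mu$ is uniform on $(0,1/3)\cup(2/3,3/4)$ and $k=5/2$. For fixed $s$, this posterior concentrates at $0$ as $f\to\infty$. It therefore satisfies Condition C of Wang (2002), with survival times counted from zero as that condition requires. The proof of Theorem 3 in that paper applies this fixed-$s$ condition along the boundary $s=s^*(0,f)$, where $s$ grows linearly with $f$.
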